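# RECUR: Finite-Sample Causal Inference with Learned Adjustment Scores when the Strength of Selection Is Random

Claude

*Autonomous unpublished manuscript*

## Abstract

Investigators who do not know the causal graph can justify an adjustment by exhibiting a conditional independence and appealing to faithfulness. We show that this reasoning fails for learned scores. With a binary treatment and outcome, atomless covariates and a full-rank condition, every effect in the interior of the range reachable by adjustment is supported exactly by some pair of scores.

We then replace faithfulness with an assumption on one number. Each unit takes an arbitrarily confounded treatment with probability $\rho$ and tosses a coin otherwise, and $\rho$ has a conditional density bounded by a known $\Gamma$. Under this assumption, repeating any prespecified learning algorithm on partly re-randomized data yields a finite-sample $1-\alpha$ confidence set for the sample average effect, with coverage averaged over $\rho$.

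We bound the radius of this set when the data satisfy the independence to within sampling error. For a constant effect and a stable, suitably invariant learner on $p$ features, it is $O\{(\Gamma/\alpha)(p/n)^{1/2}\}$ once this quantity is small. For bounded outcomes, unrestricted effect heterogeneity and $N$ candidate stratifications, it is $O\{(\Gamma N/\alpha)^2n^{-1/2}\}$, and we prove a matching lower bound.

## 1. Introduction

Observational studies record many baseline variables, and investigators seldom know which of them control confounding. One response is to learn an adjustment score from the data. COMPACT (Strobl, 2026) learns a two-dimensional score space, treats the score as a node of a faithful causal graph, and selects it through dependence relations that are invariant to the treatment-to-outcome edge. As that paper notes, these relations do not establish that adjustment is valid. Its bootstrap interval has a causal interpretation only if the scores remove the confounding.

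A related pair of relations does establish validity under faithfulness. Let $S$ and $W$ be pretreatment variables such that

$$
W\not\perp\!\!\!\perp T\mid S,\qquad W\perp\!\!\!\perp Y\mid S,T. \tag{1}
$$

Then $S$ is sufficient for adjustment, even when latent variables are present. This is essentially the rule of Entner et al. (2013). We call $W$ a *witness* and (1) a *certificate*.

Two obstacles separate a certificate from a confidence interval. First, faithfulness permits near-cancellations, so it supports no informative uniformly valid inference (Robins et al., 2003). Second, faithfulness of the original variables does not extend to scores chosen by optimization.

We address both obstacles by asking whether a certificate would recur if treatment were assigned somewhat more haphazardly. Under a hypothesized effect, we can re-randomize some units, impute their outcomes and repeat the entire analysis. If the certificate rarely recurs, then the hypothesis explains it only as a coincidence. RECUR (REpeated Certification Under Re-randomization) uses the recurrence probability as a $p$-value.

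We make the following contributions.

(a) We determine, up to endpoints, the effects for which unrestricted learned scores can forge a certificate in the binary, full-rank setting (Section 4).

(b) We prove that RECUR is valid in finite samples for every learning algorithm, provided that the strength of selection has a bounded conditional density (Section 5).

(c) We characterize the hypotheses that RECUR rejects when the certificate is any polynomial relation among discrete variables (Section 6.1).

(d) We show that stable learners sharing the invariance of the COMPACT span yield short confidence sets for a constant effect (Section 6.2).

(e) We obtain the optimal radius after a search over finitely many stratifications, with bounded outcomes and unrestricted effect heterogeneity (Section 6.3).

Supplementary Materials S1 discusses related work.

## 2. Motivating Example

Let $W,U,\varepsilon,\varepsilon'$ be independent standard normal variables, with $U$ unobserved, and let

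$$
T=W+U+v^{1/2}\varepsilon,\qquad Y=\tau T+\beta W+cU+\varepsilon'.
$$

Then $\operatorname{cov}(W,Y\mid T)=\beta-(\beta+c)/(2+v)$. This vanishes for every noise level $v$ if $\beta=c=0$, and for at most one $v$ otherwise.

Suppose that $\beta=c=0$, and consider a hypothesized effect $\tau'$. Add independent noise $\xi$ of variance $s$ to $T$, and add $\tau'\xi$ to $Y$. The partial covariance becomes $(\tau-\tau')s/(2+v+s)$. Thus the certificate survives only under the true effect. Every other effect requires nature to have chosen the one noise level at which the relation holds.

Now let $(\boldsymbol X,T,Y)$ be any nondegenerate Gaussian vector. Let $S$ be the covariate part of the regression of $Y$ on $(T,\boldsymbol X)$, and let $W=\mathbb E(T\mid\boldsymbol X)$. These scores span the unregularized COMPACT space. They satisfy (1) whenever they are not collinear, however strong the hidden confounding, because $Y\perp\!\!\!\perp\boldsymbol X\mid S,T$ by construction.

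Sample splitting does not expose the problem, since the relation holds in the population. Adding noise and relearning does expose it: the certificate recurs under every $\tau'$ and therefore favors none.

## 3. Setup and notation

### 3.1. Observed data and causal targets

Unit $i=1,\ldots,n$ has baseline variables $\boldsymbol X_i$ and potential outcomes $Y_i(0),Y_i(1)$. We call $\mathcal T=\{\boldsymbol X_i,Y_i(0),Y_i(1)\}_{i\le n}$ the *table*. The target is the sample average effect

$$
\tau(\mathcal T)=\frac1n\sum_{i=1}^n\{Y_i(1)-Y_i(0)\}.
$$

An assignment $\boldsymbol t\in\{0,1\}^n$ produces the data $D(\mathcal T,\boldsymbol t)=\{\boldsymbol X_i,t_i,Y_i(t_i)\}_{i\le n}$. We observe $D=D(\mathcal T,\boldsymbol T)$.

A hypothesized table is *compatible* if it reproduces $D$ and belongs to a prespecified class containing the true table. The class may be unrestricted. If it imposes a constant effect, then each value of the effect determines one compatible table.

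### 3.2. Treatment model with a random strength of selection

Each unit also has an unobserved intended treatment $Z_i\in\{0,1\}$. The joint law of $(\mathcal T,\boldsymbol Z)$ is arbitrary. In particular, $Z_i$ may depend on the potential outcomes, and the units need not be independent.

**Assumption 1.** There is a random variable $\rho\in[0,1]$ such that the following conditions hold.

(a) **Haphazard component.** Given $(\mathcal T,\boldsymbol Z,\rho)$, independently across units, $T_i=Z_i$ with probability $\rho$, and $T_i$ is a fair coin toss otherwise.

(b) **No fine-tuning.** Given $(\mathcal T,\boldsymbol Z)$, the variable $\rho$ has a density bounded by a known constant $\Gamma\ge1$.

**Remark.** Any independent assignment with propensities bounded away from zero and one can be written in form (a). The substantive condition is (b). Some such condition is necessary: if $\rho\equiv1$ were allowed, a valid nonrandomized confidence set would have to contain the effect of every compatible table.

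Faithfulness is usually defended by drawing all model parameters at random (Meek, 1995). Assumption 1 draws only one. For example, suppose that units are treated independently, with probabilities $\theta_1,\ldots,\theta_k$ indexed by the $k$ configurations of the observed and latent parents of treatment. Let these probabilities be uniform and independent of each other, of the configurations and of the table. Then $\rho=\max_j|2\theta_j-1|$ has density $k\rho^{k-1}$ and is independent of the rescaled probabilities $1/2+(\theta_j-1/2)/\rho$. Drawing $\boldsymbol Z$ from the latter gives Assumption 1 with $\Gamma=k$.

## 4. Certificates Forged by Learned Scores

We first work at the population level, with binary $T$ and $Y$. Let $\boldsymbol m(\boldsymbol x)\in\mathbb R^4$ list the probabilities $\Pr(T=t,Y=y\mid\boldsymbol X=\boldsymbol x)$. For a finite-valued score $S=s(\boldsymbol X)$, define the adjusted effect

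$$
\tau_S=\mathbb E\{\mathbb E(Y\mid T=1,S)-\mathbb E(Y\mid T=0,S)\}.
$$

Let $\mathcal I$ be the set of values of $\tau_S$ over all such scores.

**Theorem 1.** *Suppose that the law of $\boldsymbol X$ is atomless, that $\boldsymbol m(\boldsymbol X)$ has positive entries, and that $\mathbb E\{\boldsymbol m(\boldsymbol X)\boldsymbol m(\boldsymbol X)^\top\}$ is nonsingular. Then $\mathcal I$ is an interval whose interior contains the unadjusted difference in means.*

*For every $\tau$ in this interior, there are a finite-valued score $S$ and a binary score $W$, both functions of $\boldsymbol X$, such that $\tau_S=\tau$ and (1) holds exactly within every stratum of $S$.*

**Remark.** Supplementary Materials S2 contains all proofs. The conditions concern only the observed law, so the conclusion holds whatever the true effect may be. For unrestricted scores, demanding a certificate removes at most the two endpoints of $\mathcal I$.

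## 5. RECUR: A Re-randomization Approach

An *analysis* is any algorithm, fixed in advance, that examines a dataset and either passes or fails it. The algorithm may learn scores, tune penalties, search over graphs and test relations, all on the same observations. Its random seed, if any, is held fixed. Let $\mathcal A$ be the set of datasets that pass. We also allow this set to depend on the hypothesized table, and then write $\mathcal A_{\mathcal T}$.

For a compatible table $\mathcal T$, one *rerun* has three steps.

1. Draw $\rho^*$ uniformly from $[0,1]$.
2. Independently across units, set $T_i^*=T_i$ with probability $\rho^*$, and toss a fair coin otherwise.
3. Apply the entire analysis to $D(\mathcal T,\boldsymbol T^*)$.

If the observed data pass, let $\pi(\mathcal T)$ be the probability that a rerun passes. Otherwise set $\pi(\mathcal T)=1$. For $0<\alpha<1$, the RECUR confidence set is

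$$
\mathcal C=\{\tau(\mathcal T):\mathcal T\text{ is compatible and }\Gamma\pi(\mathcal T)>\alpha\}. \tag{2}
$$

**Theorem 2.** *Suppose that Assumption 1 holds. The following statements hold for every analysis and every $n$.*

*(a)* **Validity.** *At the true table, $\Pr\{\pi(\mathcal T)\le u\}\le\Gamma u$ for all $u\in[0,1]$. Hence $\Pr\{\tau(\mathcal T)\in\mathcal C\}\ge1-\alpha$.*

*(b)* **Monte Carlo validity.** *Part (a) remains true if the probability that a rerun passes is replaced by $(1+h)/(1+B)$, where $h$ of $B$ independent reruns pass.*

*(c)* **Completeness.** *Let $\Gamma=1$. Every nonrandomized confidence set with coverage at least $1-\alpha$ throughout Assumption 1 contains a set of the form (2).*

**Remark.** The observed and rerun data are not exchangeable, because a rerun always contains more noise. The usual argument for randomization tests therefore does not apply. The proof instead uses a maximum principle for Markov processes.

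Parts (a) and (b) also hold for a continuous treatment $T_i=Z_i+v^{1/2}\varepsilon_i$. Here the $\varepsilon_i$ are independent standard normal variables, independent of everything else, and $v$ has conditional density at most $\Gamma e^{-v}$. The table then lists $Y_i(t)$ for all $t$, and a rerun adds normal noise whose common variance is standard exponential.

## 6. Theoretical Results

Validity holds even for an analysis that forges certificates. Such an analysis also passes its reruns, and so rejects nothing. We now determine when RECUR is informative.

### 6.1. Rejection of noninvariant relations

Suppose that $\boldsymbol X$ and $Y$ take finitely many values. Let $\widehat P$ be the empirical mass function of $(\boldsymbol X,T,Y)$, and let $Q_{\mathcal T}$ be its expectation when every unit of $\mathcal T$ is assigned by a fair coin. Let $F$ be a vector of polynomials of degree at most $d\ge1$ in the mass function. Conditional independences, rank constraints and Verma constraints all take the form $F=0$. Define

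$$
M(\mathcal T)=\max_{0\le\rho\le1}\big\|F\{\rho\widehat P+(1-\rho)Q_{\mathcal T}\}\big\|_\infty .
$$

**Theorem 3.** *Let the analysis pass when $\|F(\widehat P)\|_\infty\le r$, where $r\ge n^{-1/2}$, and suppose that the observed data pass. There is a constant $C$, depending only on $F$, such that every compatible table satisfies*

$$
\pi(\mathcal T)\le C\{r/M(\mathcal T)\}^{1/d},
\qquad\text{and}\qquad
\pi(\mathcal T)\ge1-\frac{C}{nr^2}\ \text{ if }M(\mathcal T)\le r/2 .
$$

Thus, when $r$ is small and $nr^2$ is large, RECUR retains the hypotheses under which the observed relation persists along the whole path to a randomized trial, and rejects those under which it clearly fails.

### 6.2. Inference with invariant score learners

In this subsection, code treatment as $\pm1/2$, and write $\langle a,b\rangle=n^{-1}\sum_ia_ib_i$ with associated norm $\|\cdot\|$. Let $\mathcal X\subseteq\mathbb R^n$ be the span of $p$ features of the covariates, and let $\Pi$ be the orthogonal projection onto $\mathcal X$.

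A *learner* $\Phi$ maps the fitted vectors $(u,v)=(\Pi\boldsymbol T,\Pi\boldsymbol Y)$ to a pair $(W,P)$. Here $P$ is the orthogonal projection onto an adjustment score space within $\mathcal X$, and $W\in\mathcal X$ is a unit vector with $PW=0$. The learner may depend on the covariates in any way.

**Assumption 2.** The following conditions hold.

(a) **Treatment-edge invariance.** $\Phi(au,v+cu)=\Phi(u,v)$ for all $u,v\in\mathcal X$, $a>0$ and $c\in\mathbb R$.

(b) **Stability.** For some $L\ge1$, the output $(W',P')$ at any $(u',v')$ and the output $(W,P)$ at the observed $(u,v)$ satisfy

$$
\|W'-W\|+\|P'-P\|_{\mathrm{op}}\le L(\|u'-u\|+\|v'-v\|).
$$

For a fixed ridge penalty, the COMPACT span has the invariance in (a). One example takes the adjustment space to be the COMPACT span within a block of features, or within the leading principal components. The witness is then the normalized part of $u$ orthogonal to that block.

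The analysis passes when the sample version of (1) holds:

$$
|\langle W,\boldsymbol T\rangle|\ge\delta,\qquad
|\langle W,\boldsymbol Y-\widehat\tau\boldsymbol T\rangle|\le r,
\qquad\text{where }\ 
\widehat\tau=\frac{\langle\boldsymbol T,(I-P)\boldsymbol Y\rangle}{\langle\boldsymbol T,(I-P)\boldsymbol T\rangle}.
$$

**Theorem 4.** *Restrict the tables to constant effects. Suppose that Assumption 2 holds, that $\|\boldsymbol Y\|\le1$, and that the observed data pass. There is a constant $C$, depending only on $\delta>0$, such that if $CL(p/n)^{1/2}\le\alpha/\Gamma$, then every $\tau\in\mathcal C$ satisfies*

$$
|\tau-\widehat\tau|\le\frac{C\Gamma}{\alpha}\left\{r+L\left(\frac pn\right)^{1/2}\right\}.
$$

**Remark.** Giving the learner the single additional number $\langle\boldsymbol T,\boldsymbol Y\rangle$ permits forgery. It can then compute the covariate part of the regression of $\boldsymbol Y$ on $\boldsymbol T$ and $\mathcal X$, as in Section 2. Adjusting for that score makes $\langle W,\boldsymbol Y-\widehat\tau\boldsymbol T\rangle$ identically zero.

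### 6.3. Optimal radius under effect heterogeneity

Now let potential outcomes be arbitrary elements of $[0,1]$. The analysis searches $N$ prespecified pairs $(W_j,S_j)$ of functions of $\boldsymbol X$, with $W_j$ binary and $S_j$ finite-valued. A *cell* is a joint level of $(W_j,S_j)$. Fix $\delta>0$ and $b\ge1$. A pair passes if all of the following hold.

- Every cell contains at least $\delta n$ units and has a treated fraction in $[\delta,1-\delta]$.
- In each stratum of $S_j$, the treated fractions of the two cells differ by at least $\delta$.
- In each stratum and treatment arm, the outcome means of the two cells differ by at most $bn^{-1/2}$.

Let $\widehat\tau$ be the cell-size-weighted difference in means for the first pair that passes. Let $\mathcal A_{\mathcal T}$ contain the datasets for which some pair passes and $|\widehat\tau-\tau(\mathcal T)|>\Delta$.

**Theorem 5.**

*(a)* **Upper bound.** *There is a constant $C$, depending only on $\delta$ and $b$, such that the choice*

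$$
\Delta=C\left(\frac{\Gamma N}{\alpha}\right)^2n^{-1/2}
$$

*gives $\mathcal C\subseteq[\widehat\tau-\Delta,\widehat\tau+\Delta]$ whenever some pair passes.*

*(b)* **Lower bound.** *Let $\alpha\le1/20$ and $n\ge3200$, and let the covariates be binary variables $W_1,\ldots,W_N$. Let $\mathcal C'$ be any confidence set with coverage at least $1-\alpha$ throughout Assumption 1. Then there is an observational law $P$ with two properties.*

*(i) Some $W_j$ has mean $1/2$ and satisfies $W_j\perp\!\!\!\perp Y\mid T$. Its two propensities lie in $[1/4,3/4]$ and differ by at least $1/4$.*

*(ii) For $n$ independent draws from $P$, with probability at least $1/2$, the set $\mathcal C'$ contains a point whose distance from $\tau_P=\mathbb E_P(Y\mid T=1)-\mathbb E_P(Y\mid T=0)$ exceeds*

$$
\frac1{256}\min\left\{1,\left(\frac{\Gamma N}{\alpha}\right)^2n^{-1/2}\right\}.
$$

The two bounds match. Take each $S_j$ constant, $\delta=1/8$, and $b$ and $n$ large. At every law satisfying (i), some pair then passes with high probability, and $\widehat\tau=\tau_P+O_p(n^{-1/2})$. Even for one prespecified witness, the factor $\alpha^{-2}$ cannot be replaced by a normal quantile.

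## 7. Discussion

We showed that learned scores can forge the standard certificate of valid adjustment, and introduced RECUR to measure the evidence that a certificate carries. Like the bootstrap for COMPACT, RECUR repeats the full learning procedure. It perturbs the treatment assignment rather than resampling units, and under Assumption 1 its confidence set covers the causal effect whether or not the learned adjustment is valid.

The approach has four limitations. First, Assumption 1 concerns a specific form of noise, $\Gamma$ must be supplied or varied as a sensitivity parameter, and coverage is averaged over $\rho$. Second, informative sets can require large samples, and Theorem 5(b) shows that this cost is unavoidable under heterogeneity. Third, computing (2) is a one-dimensional search for a constant effect, but we give no efficient algorithm for a general analysis with unrestricted tables. Finally, we prove no lower bound matching Theorem 4, and we have not evaluated RECUR empirically.

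In summary, randomness in one scalar feature of treatment assignment suffices for finite-sample causal inference after any prespecified method of score learning.

# Supplementary Materials

## S1. Related Work

Entner et al. (2013) derived sound and complete independence rules for selecting among pretreatment covariates under faithfulness. Gultchin et al. (2020) and Shah et al. (2022) optimize versions of the same relation over representations. Theorem 1 shows that faithfulness of the original variables cannot by itself justify this step for unrestricted scores. Thams & Lundborg (2026) study the reverse problem, in which an embedding destroys an independence. The interval $\mathcal I$ is a nonparametric analog of the extreme bounds of Leamer (1978).

Several approaches respond to the impossibility theorem of Robins et al. (2003). Strong faithfulness bounds nonzero associations away from zero (Zhang & Spirtes, 2003), but can exclude much of the parameter space (Uhler et al., 2013). Silva & Evans (2016) bound the violations of faithfulness, and Bucur et al. (2017) place a prior on a parametric model. Zhao (2026) studies the length of honest intervals after causal discovery. We know of no earlier finite-sample guarantee that allows both hidden confounding and an arbitrary algorithm for finding certificates.

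RECUR builds on existing ideas. Pearl (2009, Chapter 6) asks that the absence of confounding be stable under parameter changes, and Steel (2006) examines the parameter variation needed to defend faithfulness. Inverting tests of complete tables is standard in randomization inference (Rosenbaum, 2002; Rigdon & Hudgens, 2015). Besag & Clifford (1989) and Chikina et al. (2017) obtain tests by running a Markov chain from the observed state, under the null hypothesis that this state is stationary. Our null hypothesis instead permits any initial state and a random elapsed time. Lemma 1 is a form of the classical maximum principle of potential theory (Blumenthal & Getoor, 1968).

## S2. Proofs

### S2.1. Theorem 1

We use the theorem of Dvoretzky et al. (1951). Given finitely many finite atomless measures $\mu_k$ and finitely many nonnegative measurable functions $\phi_j$ summing to one, there is a measurable partition $(A_j)$ with $\mu_k(A_j)=\int\phi_j\,d\mu_k$ for all $j,k$.

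Apply it to the four measures $m_{ty}(\boldsymbol x)P_{\boldsymbol X}(d\boldsymbol x)$. Every finite-valued score computed from $\boldsymbol X$ and independent randomness then has a deterministic version with the same joint law with $(T,Y)$. We may therefore use randomized scores.

*Convexity.* Choose between two scores with an independent biased coin, and record the coin as part of the score. The adjusted effect is the corresponding convex combination, so $\mathcal I$ is an interval.

*Splitting a stratum.* Consider a stratum in which $\Omega=\mathbb E(\boldsymbol m\boldsymbol m^\top\mid S=s)$ is nonsingular. Let $\bar{\boldsymbol m}=\mathbb E(\boldsymbol m\mid S=s)$, let $e$ be the treated fraction, and let $\mu_0,\mu_1$ be the arm means. For $\kappa\in\{-1,0,1\}$, define $\boldsymbol v\in\mathbb R^4$, indexed by $(t,y)$, by

$$
v_{11}=\mu_1+\kappa,\qquad v_{10}=1-\mu_1-\kappa,\qquad v_{01}=-\mu_0,\qquad v_{00}=-(1-\mu_0).
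$$

Its entries sum to zero. For small $\epsilon>0$, draw $W$ with

$$
\Pr(W=1\mid\boldsymbol X,S=s)=\tfrac12\{1+\epsilon\,\boldsymbol m(\boldsymbol X)^\top\Omega^{-1}\boldsymbol v\}.
$$

Within the stratum, $W$ has mean $1/2$, and the laws of $(T,Y)$ given $W$ are $\bar{\boldsymbol m}\pm\epsilon\boldsymbol v$. Their treated fractions are $e\pm\epsilon$, their control means are both $\mu_0$, and their treated means are $\mu_1\pm\epsilon\kappa/(e\pm\epsilon)$.

For $\kappa=0$, this gives (1) within the stratum. For $\kappa=\pm1$, adjusting for $W$ changes the effect by $-\kappa\epsilon^2/(e^2-\epsilon^2)$. Applying the latter to the whole population shows that the unadjusted difference is interior to $\mathcal I$.

*Reaching a given effect.* Let $\tau$ be interior, and choose scores with $\tau_{S_-}<\tau<\tau_{S_+}$. With a small probability, replace each score by a uniformly random label. The strict inequalities persist by continuity. In every stratum, the law of $\boldsymbol X$ now dominates a positive multiple of $P_{\boldsymbol X}$, so $\Omega$ is nonsingular.

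Mix the two scores to obtain $\tau_S=\tau$, and split each stratum with $\kappa=0$. Finally, replace $(S,W)$ by its deterministic version. ∎

### S2.2. Theorem 2

Let $N_\rho(\boldsymbol z,\cdot)$ be the law obtained by keeping each coordinate of $\boldsymbol z$ with probability $\rho$ and tossing a coin otherwise. Since $N_\rho N_{\rho'}=N_{\rho\rho'}$, the kernels $P_s=N_{\exp(-s)}$ form a Markov semigroup. A rerun has kernel

$$
K=\int_0^1N_\rho\,d\rho=\int_0^\infty e^{-s}P_s\,ds .
$$

*Validity.* Condition on the true $(\mathcal T,\boldsymbol Z)$. Define

$$
A=\{\boldsymbol t:D(\mathcal T,\boldsymbol t)\in\mathcal A_{\mathcal T}\},\qquad A_u=\{\boldsymbol t\in A:K(\boldsymbol t,A)\le u\}.
$$

For $u<1$, the event $\pi(\mathcal T)\le u$ is the event $\boldsymbol T\in A_u$. Let $f\le\Gamma$ be the conditional density of $\rho$. By Lemma 1 below,

$$
\Pr(\boldsymbol T\in A_u\mid\mathcal T,\boldsymbol Z)=\int_0^1f(\rho)N_\rho(\boldsymbol Z,A_u)\,d\rho\le\Gamma K(\boldsymbol Z,A_u)\le\Gamma u .
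$$

The case $u=1$ is trivial. Taking $u=\alpha/\Gamma$ gives the coverage statement. For a continuous treatment, use the same argument with the Gaussian convolution semigroup.

*Monte Carlo validity.* For an integer $0\le k<B$, let $g(x)=\Pr\{\operatorname{Bin}(B,x)\le k\}$. This function decreases to $g(1)=0$ and integrates to $(k+1)/(B+1)$. The probability that the data pass and $h\le k$ is

$$
\mathbb E\,g(\pi)=\int_0^1\Pr(\pi\le x)\{-g'(x)\}\,dx\le\Gamma\int_0^1x\{-g'(x)\}\,dx=\Gamma\,\frac{k+1}{B+1}.
$$

*Completeness.* Given a valid set $\mathcal C'$, take $\mathcal A_{\mathcal T}=\{D:\tau(\mathcal T)\notin\mathcal C'(D)\}$. Assumption 1 with $\Gamma=1$ allows any fixed table, any fixed $\boldsymbol Z=\boldsymbol z$ and a uniform $\rho$. Validity therefore gives $K(\boldsymbol z,A)\le\alpha$ for all $\boldsymbol z$ and all tables. Every compatible table with $\tau(\mathcal T)\notin\mathcal C'(D)$ thus has $\pi(\mathcal T)\le\alpha$. Hence $\mathcal C\subseteq\mathcal C'$. ∎

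**Lemma 1.** *Let $(P_s)$ be a measurable Markov semigroup and let $K=\int_0^\infty e^{-s}P_s\,ds$. For a measurable set $A$ and $u\ge0$, let $A_u=\{t\in A:K(t,A)\le u\}$. Then $K(z,A_u)\le u$ for every state $z$.*

*Proof.* Fix $m>1$. Let $V_0=z,V_1,V_2,\ldots$ be a Markov chain with kernel $\int_0^\infty me^{-ms}P_s\,ds$. Let $J$ be independent of the chain and geometric on $\{1,2,\ldots\}$ with success probability $1/m$. A sum of $J$ independent exponential variables of rate $m$ is standard exponential, so $V_J$ has law $K(z,\cdot)$.

Let $\sigma$ be the first $j\ge1$ with $V_j\in A_u$. The event $V_J\in A_u$ requires $J\ge\sigma$, and $\Pr(J=\sigma)\le1/m$. Given $J>\sigma$, the variable $J-\sigma$ is again geometric and independent of the chain. By the strong Markov property, the conditional law of $V_J$ is then $K(V_\sigma,\cdot)$. Therefore

$$
K(z,A_u)\le\frac1m+\sup_{t\in A_u}K(t,A)\le\frac1m+u .
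$$

Let $m\to\infty$. ∎

In the remaining upper-bound proofs, $\rho$ denotes the value of $\rho^*$, and the observed data are fixed.

### S2.3. Theorem 3

Given $\rho$, the empirical mass function $\widehat P^*$ of a rerun has mean $\rho\widehat P+(1-\rho)Q_{\mathcal T}$. It is an average of $n$ independent unit vectors, so its mean squared Euclidean deviation is at most $1/n$. Since $F$ is Lipschitz on the simplex,

$$
\mathbb E\big\|F(\widehat P^*)-F\{\rho\widehat P+(1-\rho)Q_{\mathcal T}\}\big\|_\infty^2\le C/n .
$$

Chebyshev's inequality gives the lower bound. For the upper bound, choose a component of $F$ attaining $M(\mathcal T)$, and apply Lemma 2 with $r$ replaced by a constant multiple of $r$. ∎

**Lemma 2.** *Let $g$ be a polynomial of degree at most $d\ge1$ with $\max_{[0,1]}|g|=M>0$. If $\mathbb E\{V_\rho-g(\rho)\}^2\le r^2$ for every $\rho$, then*

$$
\int_0^1\Pr(|V_\rho|\le r)\,d\rho\le16(r/M)^{1/d}.
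$$

*Proof.* The inequality of Remez (1936) gives $M\le(4/|E|)^d\sup_E|g|$ for every $E\subseteq[0,1]$ of Lebesgue measure $|E|>0$. Hence the set where $|g|\le\epsilon$ has measure at most $4(\epsilon/M)^{1/d}$.

By Chebyshev's inequality, $\Pr(|V_\rho|\le r)\le\min\{1,4r^2/g(\rho)^2\}$. Integrating over level sets bounds the integral by

$$
\int_0^1\big|\{\rho:|g(\rho)|\le2ry^{-1/2}\}\big|\,dy\le4(2r/M)^{1/d}\int_0^1y^{-1/(2d)}\,dy\le16(r/M)^{1/d}.\qquad\blacksquare
$$

### S2.4. Theorem 4

Constants in $O(\cdot)$ depend only on $\delta$. Since $PW=0$ and the data pass, $\|(I-P)\boldsymbol T\|\ge\delta$. Hence $|\widehat\tau|\le1/\delta$.

Fix $\tau\ne\widehat\tau$. Put $\kappa=1+|\tau|$ and $R=\boldsymbol Y-\tau\boldsymbol T$, so that $\|R\|\le\kappa$. A rerun has

$$
\boldsymbol T^*=\rho\boldsymbol T+\xi,\qquad\boldsymbol Y^*=R+\tau\boldsymbol T^*,
$$

where the entries of $\xi$ are independent and centered, with variance at most $1/4$. The error term

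$$
\zeta=L\kappa\|\Pi\xi\|+|\langle\xi,R\rangle|
$$

therefore satisfies $\mathbb E\zeta^2\le L^2\kappa^2p/n$. We claim that every passing rerun satisfies

$$
(1-\rho)|\widehat\tau-\tau|=O(r+\zeta). \tag{3}
$$

If $\|\Pi\xi\|>\delta/2$, then (3) follows from $|\widehat\tau-\tau|\le\kappa/\delta$. Suppose that $\|\Pi\xi\|\le\delta/2$, and let $(W^*,P^*)$ be the relearned pair.

*The scores change little.* Passing implies $\rho|\langle W^*,\boldsymbol T\rangle|\ge\delta/2$. Since $\|\boldsymbol T\|=1/2$, we obtain $\rho\ge\delta$ and $|\langle W^*,\boldsymbol T\rangle|\ge\delta/2$. With $\eta=\Pi\xi/\rho$, invariance gives

$$
(W^*,P^*)=\Phi(\Pi\boldsymbol T^*/\rho,\ \Pi R+\tau\Pi\boldsymbol T^*/\rho)=\Phi(u+\eta,\ v+\tau\eta).
$$

Stability then yields $\|W^*-W\|+\|P^*-P\|_{\mathrm{op}}=O(\zeta)$.

*Expansion of the certificate.* Define

$$
G(W,P,\boldsymbol t)=\langle W,R\rangle\langle\boldsymbol t,(I-P)\boldsymbol t\rangle-\langle W,\boldsymbol t\rangle\langle\boldsymbol t,(I-P)R\rangle .
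$$

For data with treatment $\boldsymbol t$ and outcome $R+\tau\boldsymbol t$, this is the second test statistic multiplied by $\langle\boldsymbol t,(I-P)\boldsymbol t\rangle\le1/4$. Thus both $G(W,P,\boldsymbol T)$ and $G(W^*,P^*,\boldsymbol T^*)$ are $O(r)$.

Using $\|\boldsymbol T^*\|^2=\|\boldsymbol T\|^2=1/4$, we have

$$
\begin{aligned}
\langle\boldsymbol T^*,(I-P^*)\boldsymbol T^*\rangle&=\rho^2\langle\boldsymbol T,(I-P^*)\boldsymbol T\rangle+(1-\rho^2)/4+O(\|\Pi\xi\|),\\
\langle W^*,\boldsymbol T^*\rangle&=\rho\langle W^*,\boldsymbol T\rangle+O(\|\Pi\xi\|),\\
\langle\boldsymbol T^*,(I-P^*)R\rangle&=\rho\langle\boldsymbol T,(I-P^*)R\rangle+O(\zeta).
\end{aligned}
$$

Consequently,

$$
G(W^*,P^*,\boldsymbol T^*)=\rho^2G(W^*,P^*,\boldsymbol T)+\tfrac14(1-\rho^2)\langle W^*,R\rangle+O(\zeta).
$$

The function $G(\cdot,\cdot,\boldsymbol T)$ is unchanged if $R$ is replaced by $\boldsymbol Y$. It is therefore Lipschitz with an absolute constant, and $G(W^*,P^*,\boldsymbol T)=O(r+\zeta)$. It follows that $(1-\rho^2)\langle W^*,R\rangle=O(r+\zeta)$. Finally,

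$$
\langle W^*,R\rangle=\langle W^*,\boldsymbol Y-\widehat\tau\boldsymbol T\rangle+(\widehat\tau-\tau)\langle W^*,\boldsymbol T\rangle .
$$

The first term is $O(r+\zeta)$, and $|\langle W^*,\boldsymbol T\rangle|\ge\delta/2$. This proves (3).

*Integration.* By (3) and Markov's inequality, a rerun passes with conditional probability at most $\min\{1,a^2/(1-\rho)^2\}$, where

$$
a=O\left\{\frac{r+L\kappa(p/n)^{1/2}}{|\widehat\tau-\tau|}\right\}.
$$

The integral over $\rho$ is at most $2a$. Since $\kappa\le1+1/\delta+|\widehat\tau-\tau|$, there is a constant $C'$ such that

$$
\pi\le C'\,\frac{r+L(p/n)^{1/2}}{|\widehat\tau-\tau|}+C'L(p/n)^{1/2}.
$$

Take $C=2C'$. The second term is at most $\alpha/(2\Gamma)$, so $\pi>\alpha/\Gamma$ forces the stated bound. ∎

### S2.5. Theorem 5

*Upper bound.* Constants depend only on $\delta$ and $b$. We may assume that $n^{-1/2}\le\Delta\le2$, since $\mathcal A_{\mathcal T}$ is empty and the conclusion is trivial for larger $\Delta$.

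Fix a table and one pair whose cells all contain at least $\delta n$ units. We bound the probability that this pair passes a rerun with estimation error above $\Delta$.

For a cell and an arm $t$, define three quantities over the units of the cell:

- $a$, the fraction with $T_i=t$;
- $q$, the mean of $Y_i(t)$;
- $d$, the covariance of $1\{T_i=t\}$ and $Y_i(t)$.

Let $a^*$ and $d^*$ be the rerun versions. Given $\rho$, their means are $\rho a+(1-\rho)/2$ and $\rho d$, and their variances are at most $1/(\delta n)$. The rerun arm mean is $q+d^*/a^*$. A passing rerun with error above $\Delta$ must therefore have $|d^*|>\delta\Delta/2$ for some cell and arm.

If $|d|\le\delta\Delta/4$ for every cell and arm, Chebyshev's inequality bounds the probability by $O\{1/(n\Delta^2)\}$.

Otherwise, fix a stratum and an arm in which this inequality fails. Label the two cells of the stratum $1$ and $0$ so that $|d_1|>\delta\Delta/4$. If $|a_1-a_0|\le\delta/2$, the rerun treated fractions differ by at least $\delta$ with probability $O(1/n)$.

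It remains to treat $|a_1-a_0|>\delta/2$. Passing requires $|V|\le bn^{-1/2}$, where

$$
V=(q_1-q_0)a_1^*a_0^*+d_1^*a_0^*-d_0^*a_1^* .
$$

Define the quadratic form

$$
H(x,y)=(q_1-q_0)(a_1x+y)(a_0x+y)+d_1x(a_0x+y)-d_0x(a_1x+y),
$$

and let $g(\rho)=H\{\rho,(1-\rho)/2\}$. Since $V$ is a Lipschitz function of the bounded rerun quantities, $\mathbb E\{V-g(\rho)\}^2=O(1/n)$. Moreover,

$$
|H(1,-a_1)|=|d_1||a_0-a_1|\ge\delta^2\Delta/8 .
$$

A quadratic form that vanishes on the segment $\{(\rho,(1-\rho)/2):0\le\rho\le1\}$ is zero. Equivalence of norms therefore gives $\max_{[0,1]}|g|\ge c\Delta$ for a constant $c>0$. Lemma 2 with degree two bounds the probability by $O\{(n^{1/2}\Delta)^{-1/2}\}$, which also dominates the bounds in the previous cases.

Summing over pairs, a rerun lies in $\mathcal A_{\mathcal T}$ with probability at most $C'N(n^{1/2}\Delta)^{-1/2}$. This is at most $\alpha/\Gamma$ when $C\ge\max(1,C'^2)$. If some pair passes on the observed data, every compatible table with $|\widehat\tau-\tau(\mathcal T)|>\Delta$ is consequently excluded from (2).

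*Lower bound.* We construct a confounded population that nearly satisfies a certificate over a set of values of $\rho$ with probability $4\alpha$. Put

$$
\epsilon=\frac{4\alpha}{\Gamma},\qquad\gamma=\min\left\{\frac1{20},\frac{N^2}{8\epsilon^2n^{1/2}}\right\}.
$$

Let $\rho$ be uniform on $[1-1/\Gamma,1]$ and independent of the units. The interval $J=[1-\epsilon,1]\subseteq[4/5,1]$ has probability $4\alpha$. Let $u_1,\ldots,u_N$ be the midpoints of its partition into $N$ equal intervals.

Units are independent and identically distributed, with $Y(0)=0$ and binary $Y(1)$. For each $j$, let $W_j$ have mean $1/2$. With upper signs for $W_j=1$ and lower signs for $W_j=0$, specify

$$
\mathbb E(Z\mid W_j)=\tfrac12\pm\tfrac14,\qquad
\mathbb E\{Y(1)\mid W_j\}=\tfrac12\mp\gamma u_j^2,\qquad
\operatorname{cov}\{Z,Y(1)\mid W_j\}=\tfrac14\gamma(2\pm u_j)^2 .
$$

These moments define a probability law because $9\gamma/4\le(1/2-\gamma)/4$. For every $j$, the pair $\{Z,Y(1)\}$ has marginal means $1/2$ and covariance $\gamma$. We may therefore take the $W_j$ to be conditionally independent given this pair. Generate treatment as in Assumption 1, and let $P_\rho$ be the observational law given $\rho$.

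Under $P_\rho$, the propensities given $W_j$ are $1/2\pm\rho/4$, and $\mu=\mathbb E(Y\mid T=1)=1/2+2\rho\gamma$. The treated means $\mu_w=\mathbb E(Y\mid T=1,W_j=w)$ satisfy

$$
\mu_1-\mu_0=\gamma\left\{-2u_j^2+\frac{\rho(2+u_j)^2}{2+\rho}-\frac{\rho(2-u_j)^2}{2-\rho}\right\}=-\frac{8\gamma(\rho-u_j)^2}{4-\rho^2}.
$$

For $\rho\in J$, choose the nearest $u_j$. Then $|\mu_1-\mu_0|\le2\gamma\epsilon^2/(3N^2)$.

Define $P'_\rho$ by replacing both $\mu_w$ with $\mu$. Retain the law of $(W_j,T)$ and the conditional law of the other covariates given $(W_j,T,Y)$. The law $P'_\rho$ has property (i), and $\tau_{P'_\rho}=\mu\ge1/2+\gamma$. Since $\mu(1-\mu)\ge0.24$,

$$
\operatorname{KL}(P_\rho\,\|\,P'_\rho)\le\chi^2(P_\rho\,\|\,P'_\rho)\le3(\mu_1-\mu_0)^2 .
$$

By Pinsker's inequality, the $n$-fold products of these laws are within total variation distance $n^{1/2}\gamma\epsilon^2/N^2\le1/8$.

The true sample effect is a mean of $n$ fair Bernoulli variables. Chebyshev's inequality gives

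$$
\Pr\{\tau(\mathcal T)\ge\tfrac12+\tfrac\gamma2\}\le\frac1{n\gamma^2}\le\max\left\{\frac{400}n,(128\alpha^2)^2\right\}\le\frac18 .
$$

Suppose that, for every $\rho\in J$, the set $\mathcal C'$ lies within $\gamma/2$ of $\tau_{P'_\rho}$ with $P'_\rho$-probability above $1/2$. Given any $\rho\in J$, it then misses $\tau(\mathcal T)$ with probability above $1/2-1/8-1/8=1/4$. Its overall noncoverage exceeds $4\alpha/4=\alpha$, a contradiction.

Hence some $P'_\rho$ has property (ii) with radius $\gamma/2$. This radius is at least $\frac1{256}\min\{1,(\Gamma N/\alpha)^2n^{-1/2}\}$. ∎
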